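# Sharp Query Bounds for Federated Zeroth-Order Attacks on Affine Margins

Claude

*Autonomous unpublished manuscript*

**Abstract:** Federated zeroth-order methods such as ZO-AdaFL are tested by searching for one perturbation that fools a classifier on the inputs of $m$ clients. We determine how far their success rate, loss and distortion can be improved when each client's margin is affine in the perturbation $x\in\mathbb R^d$ and is queried exactly. First, we consider a Gaussian instance with $d\ge16m$ on which, with high probability, all clients can be fooled. With $N\le m-1-\ln m$ adaptive queries per client, no protocol has expected success rate above $1/2+\tilde O(\sqrt{(N+\ln m)/m})$, even with unlimited distortion and communication. This is sharp up to logarithms. Second, suppose that the slopes have norm at most one and that some perturbation of norm at most $R$ has zero loss. Expected loss $\epsilon\le R/256$ at root-mean-square distortion $D\ge3R$ then takes $\Theta(s^2+sdR^2/D^2)$ queries in the worst case, where $s=\min\{m,R^2/\epsilon^2\}$ and $d\ge\max\{s,128\}$. Under the same conditions, ZO-AdaFL with search directions common to all clients needs $\Omega(s+dR^2/D^2)$ local steps per client, so additional clients do not lower this bound.

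**Keywords:** black-box optimization; federated learning; lower bound; query complexity; universal perturbation

**MSC:** 68Q17; 68W40; 90C56

## 1. Introduction

Federated learning lets many clients optimize a common objective while their data stay in place. When the clients can evaluate their losses but cannot differentiate them, finite differences replace gradients. FedZO [2] follows this approach, and ZO-AdaFL of Xie et al. [1] adds an adaptive server update. The benchmark for both methods is the federated black-box attack, in which the clients look for one small perturbation that changes a classifier's prediction on all of their inputs.

The experiments in [1] do not single out a winner. ZO-AdaFL reaches a success rate of 89.66% with distortion loss 23.23, whereas FedZO reaches 83.72% with 8.95. Xie et al. attribute this to a trade-off between attack loss and distortion, and they regard a method as optimal if it reaches the best trade-off quickly. Their theory concerns convergence at rate $O(1/T)$ to a neighborhood of a stationary point. It does not say what the best trade-off is.

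Standard lower bounds do not answer this question, because they limit the norm of the output through the domain or through the objective. Once a large norm is allowed, the dimension can disappear from the query cost. The clients may also adapt every query to all earlier answers. It is therefore unclear how much distortion and adaptivity can buy.

This paper answers the question for affine margins. Its contributions are as follows.

- We prove that on a Gaussian instance, $N\le m-1-\ln m$ adaptive queries per client improve on a blind perturbation of the maximal allowed norm by at most $\tilde O(\sqrt{(N+\ln m)/m})$ in expected success rate (Theorem 1). Up to logarithms, the classical bound for one fixed $N$-dimensional subspace thus survives arbitrary adaptivity.
- We determine the worst-case number of queries needed for loss $\epsilon\le R/256$ at distortion $D\ge3R$, up to absolute constants, for normalized instances with $d\ge\max\{s,128\}$ that have a zero-loss perturbation of norm at most $R$ (Theorem 2). For zero loss and $m\ll N\le d$, we also find the leading constant of the optimal distortion (Theorem 3).
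- In the setting of Theorem 2, we show that the common directions of ZO-AdaFL can cost a factor of order $m/s$ (Corollary 1). For a smoothed attack loss and $Q$ queries, the optimal squared gradient norm is $\Theta(Q^{-1/2})$ when $m$ and $d$ exceed a constant multiple of $\sqrt Q$ (Corollary 2).

Section 2 reviews earlier work. Section 3 defines the problem and two protocols. Section 4 states the bounds, Section 5 applies them to ZO-AdaFL, and Section 6 concludes. The proofs are in the appendices. Table 1 collects the notation.

**Table 1.** Main symbols.

| Notation | Definition |
|---|---|
| $m$, $d$ | Number of clients and dimension |
| $N$, $Q$ | Query budget per client and in total |
| $K$, $T$ | Local steps per round and number of rounds |
| $M_i$, $f$, $S$ | Margin of client $i$, attack loss and success rate |
| $R$, $D$ | Norm bound for a zero-loss perturbation and allowed distortion |
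| $\Phi$ | Standard normal distribution function |

Norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\tilde O$ hides logarithmic factors.

## 2. Related Work

### 2.1. Federated Zeroth-Order Optimization

Convergence guarantees for federated and distributed zeroth-order methods appear in [1–3]. Under a low effective rank of the Hessian, Malladi et al. [4] and Li et al. [5] obtain rates that do not depend on the dimension. The upper bound in Corollary 2 uses their argument. Zhang et al. [6] compare the variances of shared and independent directions.

### 2.2. Universal Perturbations

Moosavi-Dezfooli et al. introduced universal perturbations [7] and studied them under a locally flat model of the decision boundary [8], which we adopt. Fawzi et al. [9] showed that restricting a perturbation to a random $h$-dimensional subspace inflates its norm by about $\sqrt{d/h}$. Lemma 4 is a version of this fact for $m$ constraints. Ilyas et al. [10] analyze gradient estimation from few queries, and Willmott et al. [11] build universal perturbations with one or two queries per image.

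### 2.3. Lower Bounds and Uniform Convergence

Duchi et al. [12] proved that a factor $d$ is necessary in stochastic convex zeroth-order optimization on bounded domains. Our bound on the distortion term is a simple argument of the same kind. Recent lower bounds cover exact-value convex optimization on a ball [13], non-convex optimization on a ball [14], and non-convex optimization on the whole space [15]. The instances of [15] contain a term that confines the iterate in every direction.

Clarkson et al. [16] give nearly tight bounds for margin problems when single coordinates are queried. Cesa-Bianchi et al. [17] find the exponent $Q^{-1/4}$ when kernel entries are queried. Neither model allows arbitrary linear queries.

The closest results to Theorem 1 are those of Cover [18] and of Vapnik and Chervonenkis [19]. They apply when the perturbation is confined to one subspace fixed in advance. To our knowledge, the extension to client-specific, adaptively chosen subspaces is new.

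Its proof borrows Gaussian perturbations from PAC-Bayesian margin bounds [20], their martingale form [21], and chaining [22,23]. The additional idea is to restart the argument whenever some client's query subspace has come closer to the final output, using that subspace as the new prior.

## 3. Federated Zeroth-Order Attacks on Affine Margins

### 3.1. Problem Formulation

Client $i\in[m]$ holds one input. A client with several inputs is counted as several clients. Under a perturbation $x\in\mathbb R^d$, the margin of the classifier on this input is

$$M_i(x)=b_i-\langle a_i,x\rangle,\qquad b_i>0. \tag{1}$$

The distortion is $\|x\|$. The attack loss and the success rate are

$$f(x)=\frac1m\sum_{i=1}^m\max\{M_i(x),0\},\qquad S(x)=\frac1m\bigl|\{i:M_i(x)\le0\}\bigr|. \tag{2}$$

A *query* $(i,x)$ returns $M_i(x)$ exactly. A *protocol* is any measurable randomized rule that chooses queries one at a time, using all earlier answers, and outputs a point $\hat x\in\mathbb R^d$. Communication is free, and query budgets are hard limits.

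Our lower bounds therefore also cover queries that reveal only the loss or the predicted label. Our upper bounds use the margin values. ZO-AdaFL with full participation is a protocol with $N=2KT$.

### 3.2. Two Protocols

The following standard constructions will match the lower bounds.

**Algorithm 1** Shared directions (parameter $h$)

1. The server draws a uniformly random $h$-dimensional subspace and broadcasts a basis $u_1,\dots,u_h$.
2. Each client returns $M_i(0),M_i(u_1),\dots,M_i(u_h)$.
3. The server outputs the zero of $f$ of least norm in the subspace.

**Algorithm 2** Independent directions (parameters $T$, $B$, $\eta$)

1. Set $x_1=0$, and repeat steps 2–4 for $t=1,\dots,T$.
2. The server forms a list of $B$ clients, either by independent uniform sampling or, if $m$ divides $B$, by listing every client $B/m$ times.
3. For each entry $i$, the client draws a fresh uniform unit vector $u$ and returns
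$$d\,\mathbf 1\{M_i(x_t)>0\}\,\bigl(M_i(x_t+u)-M_i(x_t)\bigr)u.$$
4. With $\bar v_t$ the average of the replies, the server sets $x_{t+1}=x_t-\eta\bar v_t$.
5. Output $\hat x=\frac1T\sum_{t=1}^Tx_t$.

Algorithm 1 uses $m(h+1)$ queries in one round. Algorithm 2 uses $2BT$ queries.

## 4. Complexity Analysis

**Assumption 1** (Normalization). *For every client, $\|a_i\|\le1$.*

**Assumption 2** (Feasibility). *There is a point $x^*$ with $\|x^*\|\le R$ and $f(x^*)=0$.*

The lower bounds use the *Gaussian query model*. The vectors $g_1,\dots,g_n$ are independent with law $\mathcal N(0,I_d)$, and a query $(j,y)$ returns $\langle g_j,y\rangle$. After $t$ queries, let $P_{j,t}$ be the orthogonal projector onto the span of the vectors submitted for index $j$, and let $\hat g_{j,t}=P_{j,t}g_j$.

For $n\le m$ and $b>0$, the instance $\mathcal I(n,b)$ gives client $i$ the data $a_i=g_j/(2\sqrt d)$ and $b_i=b$, where $j\equiv i\pmod n$. A query to this instance is one query in the Gaussian model.

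**Lemma 1.** *Given the first $t$ queries and answers, the $g_j$ are independent with laws $\mathcal N(\hat g_{j,t},I-P_{j,t})$. Moreover,*

$$\mathbb E\|\hat g_{j,t}\|^2=\mathbb E\operatorname{rank}P_{j,t},\qquad \mathbb E\Bigl\|\sum_j\hat g_{j,t}\Bigr\|^2\le t.$$

**Proof.** See Appendix A. $\square$

The next lemma is the main technical result.

**Lemma 2.** *Suppose that a procedure in the Gaussian query model queries each index at most $N$ times and outputs a unit vector $x$. If $\alpha=(N+1+\ln n)/n\le1$, then for every $z\in\mathbb R$,*

$$\mathbb E\,\frac1n\bigl|\{j:\langle g_j,x\rangle\ge z\}\bigr|\le1-\Phi(z)+C\sqrt\alpha\,\ln^2(e/\alpha). \tag{3}$$

**Proof.** See Appendix B. $\square$

**Lemma 3.** *For every $\delta\in(0,1/2)$ there is $c_\delta\in(0,1/8]$ with the following property. If $n\ge1/c_\delta$ and a procedure makes at most $c_\delta n^2$ queries in total, then its output satisfies*

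$$\mathbb E\,\frac1n\bigl|\{j:\langle g_j,\hat x\rangle>0\}\bigr|\le\frac12+\delta.$$

**Proof.** See Appendix C. $\square$

**Lemma 4.** *Under Assumption 2 and for $m+2\le h\le d$, Algorithm 1 almost surely outputs a zero of $f$, and*

$$\mathbb E\|\hat x\|^2\le\frac{d-m-1}{h-m-1}\,\|x^*\|^2.$$

**Proof.** See Appendix D. $\square$

**Lemma 5.** *Let Assumptions 1 and 2 hold, and put $s_0=R^2/\epsilon^2$. If $T\ge2s_0$, $BT\ge48s_0^2$ and $\eta=R^2/(\epsilon T)$, then Algorithm 2 satisfies*

$$\mathbb Ef(\hat x)\le\epsilon,\qquad \bigl(\mathbb E\|\hat x\|^2\bigr)^{1/2}\le R+R\sqrt{\frac32+\frac{s_0d}{BT}}.$$

**Proof.** See Appendix D. $\square$

**Theorem 1** (Success rate). *Let $d\ge16m$. With probability at least $1-2e^{-d/32}$, the instance $\mathcal I(m,b)$ satisfies Assumptions 1 and 2 with $R=4b\sqrt m$.*

*Suppose that a protocol makes at most $N$ queries per client and always has $\|\hat x\|\le D$, where $D\in(0,\infty]$. If $\alpha=(N+1+\ln m)/m\le1$, then, averaging also over the instance,*

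$$\mathbb ES(\hat x)\le1-\Phi\bigl(2b\sqrt d/D\bigr)+C\sqrt\alpha\,\ln^2(e/\alpha). \tag{4}$$

*For $D=\infty$ and $1\le N\le m$, a one-round protocol has $\mathbb ES(\hat x)\ge\frac12+c\sqrt{N/m}$ on this instance.*

**Theorem 2** (Loss and distortion). *Let $0<\epsilon\le R/256$, $3R\le D\le\infty$, $s=\min\{m,R^2/\epsilon^2\}$ and $d\ge\max\{s,128\}$. Let $Q^*$ be the least total budget with which some protocol achieves*

$$\mathbb Ef(\hat x)\le\epsilon,\qquad \mathbb E\|\hat x\|^2\le D^2 \tag{5}$$

*on every instance satisfying Assumptions 1 and 2. Then*

$$c\Bigl(s^2+\frac{sdR^2}{D^2}\Bigr)\le Q^*\le C\Bigl(s^2+\frac{sdR^2}{D^2}\Bigr). \tag{6}$$

**Theorem 3** (Zero loss). *Let $m+3\le N\le d$. Consider all instances (1), without normalization, for which $f$ has a zero, and let $x^*$ be the zero of least norm. Let $\kappa^*$ be the infimum of the $\kappa$ for which some protocol with $mN$ queries in total achieves $f(\hat x)=0$ almost surely and $\mathbb E\|\hat x\|^2\le\kappa\|x^*\|^2$ on all such instances. Then*

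$$\frac{d-m-1}{N}\le\kappa^*\le\frac{d-m-1}{N-m-2}. \tag{7}$$

**Proof of Theorems 1–3.** See Appendix E. $\square$

**Remark 1.** The term $1-\Phi(2b\sqrt d/D)$ in (4) is the expected success rate of any fixed perturbation of norm $D$. It never exceeds $1/2$. For large $m$, beating it by a constant requires $\Omega(m)$ queries per client.

**Remark 2.** Within the range of Theorem 2 and for $m\ge R^2/\epsilon^2$, Equation (6) says that the best attainable loss has order

$$\frac{R}{Q^{1/4}}+\frac{R^2}{D}\sqrt{\frac dQ}.$$

Loss and distortion are inversely proportional until $D^2$ reaches the order of $dR^2/\sqrt Q$. Further distortion gains only a constant factor.

## 5. Consequences for ZO-AdaFL

### 5.1. Common Directions and the Number of Clients

In Equation (5) of [1], the direction $u_{t,k}$ carries no client index. We analyze the method as written. If the clients instead draw their own directions, Theorems 1–3 still apply.

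**Corollary 1.** *Assume the hypotheses of Theorem 2. Suppose that ZO-AdaFL, with directions common to all clients, achieves (5) on every instance satisfying Assumptions 1 and 2. Then*

$$KT\ge c\,\bigl(s+dR^2/D^2\bigr).$$

*This holds for all hyperparameters and for any local loss that is a known function of $M_i(x)$ and $x$.*

*In contrast, if $m\ge R^2/\epsilon^2$, then Algorithm 2 with $B=mK$ achieves (5) once $T\ge2s$ and $KT\ge C(s/m)(s+dR^2/D^2)$.*

**Proof.** See Appendix F. $\square$

Sharing directions, as in Algorithm 1, is optimal for $m\le R^2/\epsilon^2$. For $R^2/\epsilon^2\le m\le dR^2/D^2$, it costs ZO-AdaFL at least a factor of order $m/s$ in queries per client.

### 5.2. Convergence to Stationarity

Let $\psi$ be the function with $\psi(0)=0$ and $\psi'(t)=\min\{1,\max\{t,0\}\}$. Put $F(x)=\frac1m\sum_i\psi(M_i(x))$, with $b_i=1$ and $\|a_i\|\le1$. These convex losses satisfy Assumptions 1–4 of [1] with unit smoothness and gradient bounds, $\sigma_l=0$ and $\sigma_h\le1$. Let $F_\mu(x)$ be the average of $F$ over the ball of radius $\mu$ about $x$, with $F_0=F$.

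**Corollary 2.** *Let $Q\ge2$, $\min\{m,d\}\ge C\sqrt Q$ and $\mu\ge0$. For every protocol with $Q$ queries, there is such an instance with $\min F=0$ and*

$$\mathbb E\|\nabla F_\mu(\hat x)\|^2\ge c/\sqrt Q.$$

*Conversely, for all $m$ and $d$, some protocol with $Q$ queries achieves $\mathbb E\|\nabla F(\hat x)\|^2\le C/\sqrt Q$ on all such instances.*

**Proof.** See Appendix F. $\square$

The rate in [1] is stated for full participation and has a residual term. Corollary 2 rules out a residual-free $O(1/T)$ rate, uniform in $m$ and $d$, when $K$ and the number of active clients per round are fixed. This holds even though the clients have a common minimizer.

## 6. Conclusions and Future Work

For affine margins, we determined the trade-off between queries, attack loss and distortion up to constants in the range of Theorem 2. On a Gaussian instance, we also showed that adaptivity and unlimited distortion improve on one shared subspace by at most logarithmic factors in the advantage over chance.

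The worst-case lower bounds extend to any model class containing these instances. The upper bounds do not cover curved decision boundaries, so our results do not predict the numbers measured on neural networks in [1]. It remains open whether the logarithms in (4) are needed. We also do not know the least number of rounds when $m\gg s$ and the queries must be spread evenly over the clients.

## Appendix A

**Proof of Lemma 1.** Condition on the internal randomness of the procedure, and let $\mathcal F_t$ be generated by the first $t$ answers. Suppose that step $t$ queries index $j_t$. Let $u_t$ be the normalized component of the submitted vector orthogonal to the range of $P_{j_t,t-1}$, with $u_t=0$ if that component vanishes.

Then $j_t$, $u_t$ and all $P_{j,t}$ are $\mathcal F_{t-1}$-measurable, and the answer is equivalent to $\xi_t=\langle g_{j_t},u_t\rangle$. Suppose that the first claim holds at time $t-1$ and that $u_t\ne0$. Conditionally, $\xi_t$ is standard normal and independent of all remaining unobserved components. The first claim follows by induction.

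The other claims follow from $\|\hat g_{j,t}\|^2=\sum_{t'\le t,\ j_{t'}=j}\xi_{t'}^2$ and from the fact that $\sum_j\hat g_{j,t}=\sum_{t'\le t}\xi_{t'}u_{t'}$ is a martingale. $\square$

## Appendix B

**Proof of Lemma 2.** We keep the notation of Appendix A and put $\bar N=N+1$, $\Lambda=\ln(e/\alpha)$ and $\theta=\alpha^2$. Append the query $(j,x)$ for every $j$. Pad with zero queries so that there are exactly $q=n\bar N\le n^2$ steps. Every $P_{j,t}$ has rank at most $\bar N$, and $P_{j,q}x=x$.

**Step 1: Martingales.** For fixed $y\in\mathbb R^d$, let $r_{j,t}(y)=1+\theta-\|P_{j,t}y\|^2$. This quantity is nonincreasing in $t$ and $\mathcal F_{t-1}$-measurable. Define

$$H_{j,t}(y)=\Phi\left(\frac{\langle\hat g_{j,t},y\rangle-z+\sqrt\alpha}{\sqrt{r_{j,t}(y)}}\right)\quad\text{if }r_{j,t}(y)>0,$$

and $H_{j,t}(y)=H_{j,t-1}(y)$ otherwise. For standard normal $\xi$ and $r>0$,

$$\mathbb E\,\Phi\bigl((v+\sigma\xi)/\sqrt r\bigr)=\Phi\bigl(v/\sqrt{r+\sigma^2}\bigr).$$

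Hence each $H_{j,\cdot}(y)$ is a martingale with values in $[0,1]$. At step $t$, only the one with $j=j_t$ moves.

At the output we have $r_{j,t}(x)=\theta+\|(I-P_{j,t})x\|^2$, and in particular $r_{j,q}(x)=\theta$. Since $1-\Phi(\alpha^{-1/2})\le\alpha$,

$$H_{j,q}(x)\ge\mathbf 1\{\langle g_j,x\rangle\ge z\}-\alpha.$$

Also $H_{j,0}(x)=\Phi\bigl((\sqrt\alpha-z)/\sqrt{1+\theta}\bigr)\le1-\Phi(z)+C\sqrt\alpha$. It therefore suffices to prove

$$\mathbb E\sum_j\bigl(H_{j,q}(x)-H_{j,0}(x)\bigr)\le Cn\sqrt\alpha\,\Lambda^2. \tag{A1}$$

**Step 2: Epochs.** The sequence $\min_jr_{j,t}(x)$ is nonincreasing and lies in $[\theta,2]$. Epoch $p$ consists of the steps $t\ge1$ with

$$2^{-p}<\min_jr_{j,t}(x)\le2^{1-p}.$$

Only integers $0\le p\le C\Lambda$ occur. Fix $p$, write the epoch as $\{t_0+1,\dots,t_1\}$, and set

$$X_j(y)=H_{j,t_1}(y)-H_{j,t_0}(y).$$

If the epoch is empty, take $t_0=t_1=0$, so that $X_j\equiv0$. A nonempty epoch has two properties:

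- (i) $r_{j,t}(x)>2^{-p}$ for all $j$ and for $t\in\{t_0,t_1\}$.
- (ii) For some $j^*$, the projector $P^*=P_{j^*,t_0+1}$ satisfies $\|(I-P^*)x\|^2\le2^{1-p}$.

Inequality (A1) follows by summing over $p$ once we show

$$\mathbb E\sum_jX_j(x)\le Cn\sqrt\alpha\,\Lambda. \tag{A2}$$

**Step 3: Perturbing the output.** Let $l_*\ge0$ be the largest integer with $4^{l_*}\le\alpha^{-1/2}$. Given the full transcript, draw independently for $l=0,\dots,l_*$

$$y_l=x+\tau_lw_l,\qquad w_l\sim\mathcal N\bigl(0,I-(1-\theta)xx^\top\bigr),\qquad \tau_l^2=2^{-p}4^{-l}/\bar N.$$

We claim that

$$\mathbb E\bigl(X_j(y_l)-X_j(x)\bigr)^2\le C4^{-l},\qquad \bigl|\mathbb E\bigl(X_j(y_l)-X_j(x)\bigr)\bigr|\le C4^{-l}. \tag{A3}$$

Fix a transcript with a nonempty epoch and $t\in\{t_0,t_1\}$. Abbreviate $P=P_{j,t}$, $\hat g=\hat g_{j,t}$ and $r=r_{j,t}(x)$. Replacing $x$ by $y_l$ adds $\sqrt r\,\zeta_1$ to the numerator in $H_{j,t}$ and multiplies $r$ by $1+\zeta_2$, where

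$$\zeta_1=\frac{\tau_l\langle\hat g,w_l\rangle}{\sqrt r},\qquad \zeta_2=-\frac{2\tau_l\langle Px,w_l\rangle+\tau_l^2\|Pw_l\|^2}{r}.$$

The variance of $\langle Px,w_l\rangle$ is $\|Px\|^2-(1-\theta)\|Px\|^4\le r$. In addition, $\mathbb E_w\|Pw_l\|^4\le3\bar N^2$, and (i) gives $\tau_l^2\bar N\le4^{-l}r$. Thus

$$\mathbb E_w\zeta_1=0,\quad \mathbb E_w\zeta_1^2\le4^{-l}\|\hat g\|^2/\bar N,\quad |\mathbb E_w\zeta_2|\le4^{-l},\quad \mathbb E_w\zeta_2^2\le14\cdot4^{-l}.$$

The function $(v,\zeta)\mapsto\Phi(v/\sqrt{1+\zeta})$ has bounded first and second derivatives on $\mathbb R\times[-\frac12,\frac12]$. Put $\Delta=H_{j,t}(y_l)-H_{j,t}(x)$. For $|\zeta_2|\le\frac12$, Taylor's theorem gives

$$|\Delta|\le C(|\zeta_1|+|\zeta_2|),\qquad |\Delta-A_1\zeta_1-A_2\zeta_2|\le C(\zeta_1^2+\zeta_2^2),$$

where $A_1,A_2$ are bounded by $C$ and do not depend on $w_l$. Both inequalities also hold for $|\zeta_2|>\frac12$, because then $|\Delta|\le1\le2|\zeta_2|$.

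It follows that $\mathbb E_w\Delta^2$ and $|\mathbb E_w\Delta|$ are at most $C4^{-l}(1+\|\hat g\|^2/\bar N)$. Finally, $\|\hat g\|\le\|\hat g_{j,q}\|$, and $\mathbb E\|\hat g_{j,q}\|^2\le\bar N$ by Lemma 1. This proves (A3).

**Step 4: Change of measure.** Put $Y_{j,0}=X_j(y_0)$ and $Y_{j,l}=X_j(y_l)-X_j(y_{l-1})$ for $l\ge1$. Then $|Y_{j,l}|\le2$, and $\mathbb EY_{j,l}^2\le C4^{-l}$ by (A3). Fix $l$ and let $\beta=4^l\sqrt\alpha/4\le1/4$.

Consider deterministic triples $\iota=(t,t',k)$ with $0\le t\le t'\le q$, $t<q$ and $k\in[n]$. Define

$$Z(\iota,y,y')=\prod_j\Bigl(1+\beta\bigl[H_{j,t'}(y)-H_{j,t}(y)-H_{j,t'}(y')+H_{j,t}(y')\bigr]\Bigr).$$

For $l=0$, the variable $y'$ and all terms containing it are omitted. As $t'$ increases by one, a single predictable factor changes, and the change has conditional mean zero. Hence $\mathbb E[Z(\iota,y,y')\mid\mathcal F_t]=1$.

Let $\pi$ be the random probability measure under which $\iota$ is uniform and, independently given $\iota$,

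$$y\sim\mathcal N\bigl(0,P_{k,t+1}/\bar N+\tau_l^2I\bigr),\qquad y'\sim\mathcal N\bigl(0,P_{k,t+1}/\bar N+\tau_{l-1}^2I\bigr).$$

These covariances are $\mathcal F_t$-measurable, so $\mathbb E\int Z\,d\pi=1$.

Let $\nu$ fix $\iota=(t_0,t_1,j^*)$ and give $(y,y')$ the conditional law of $(y_l,y_{l-1})$. For an empty epoch, let $\nu$ be $\pi$ conditioned on $\iota=(0,0,1)$. The Donsker–Varadhan inequality

$$\int\ln Z\,d\nu\le\mathrm{KL}(\nu\|\pi)+\ln\int Z\,d\pi$$

holds for every transcript. Take expectations, apply Jensen's inequality, and use $\ln(1+v)\ge v-v^2$ for $|v|\le\frac12$. This yields

$$\mathbb E\sum_jY_{j,l}\le\frac{\mathbb E\,\mathrm{KL}(\nu\|\pi)}{\beta}+C\beta n4^{-l}. \tag{A4}$$

The choice of $\iota$ contributes at most $C\ln(en)$ to the divergence. For a nonempty epoch, put $\Sigma_0=P^*/\bar N+\tau_l^2I$ and $\Sigma_1=\tau_l^2(I-(1-\theta)xx^\top)$. Since $\Sigma_1\preceq\Sigma_0$, property (ii) gives

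$$\begin{aligned}2\,\mathrm{KL}\bigl(\mathcal N(x,\Sigma_1)\,\|\,\mathcal N(0,\Sigma_0)\bigr)&\le x^\top\Sigma_0^{-1}x+\ln\frac{\det\Sigma_0}{\det\Sigma_1}\\&\le\bar N(1+2\cdot4^l)+\bar N\ln(1+2^p4^l)+\ln(1/\theta).\end{aligned}$$

The same bound holds for $y'$. Therefore $\mathrm{KL}(\nu\|\pi)\le Cn\alpha(4^l+\Lambda)$, and (A4) becomes

$$\mathbb E\sum_jY_{j,l}\le Cn\sqrt\alpha\,(1+4^{-l}\Lambda). \tag{A5}$$

**Step 5: Summation.** We have

$$X_j(x)=\sum_{l=0}^{l_*}Y_{j,l}+\bigl(X_j(x)-X_j(y_{l_*})\bigr).$$

By (A3), the last term has expectation at most $C4^{-l_*}\le4C\sqrt\alpha$. Since $l_*+1\le C\Lambda$, summing (A5) over $l$ proves (A2). $\square$

## Appendix C

**Proof of Lemma 3.** Let $Q\le c_\delta n^2$ be the total budget and put $N=\lceil2Q/(\delta n)\rceil$. At most $\delta n/2$ indices receive more than $N$ queries.

We simulate the procedure with at most $N$ queries per index. When index $j$ is about to exceed this limit, we draw a private vector from $\mathcal N(\hat g_{j,t},I-P_{j,t})$ and use it for all later answers on $j$. By Lemma 1, the transcript has its original law. Given the transcript, so do the vectors whose indices never exceed the limit.

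Normalize the output, replacing it by any unit vector if it is zero. Lemma 2 with $z=0$ bounds the expected fraction in question by

$$\frac12+\frac\delta2+C\sqrt\alpha\ln^2(e/\alpha),\qquad \alpha\le\frac{2c_\delta}\delta+\frac{2+\ln n}{n}.$$

The last term of the bound is at most $\delta/2$ when $c_\delta$ is small enough. $\square$

## Appendix D

We use the following fact [25]. If $Z$ is an $h\times r$ standard Gaussian matrix and $h\ge r+2$, then

$$\mathbb E(Z^\top Z)^{-1}=I_r/(h-r-1). \tag{A6}$$

**Proof of Lemma 4.** Let $P$ project onto the random subspace. Let the $r\le m$ columns of $V$ be an orthonormal basis of $\operatorname{span}\{a_i\}$. The point

$$y=PV(V^\top PV)^{-1}V^\top x^*$$

lies in the subspace and has the same margins as $x^*$. Its squared norm is $(V^\top x^*)^\top(V^\top PV)^{-1}V^\top x^*$.

By rotation invariance, $\mathbb E(V^\top PV)^{-1}$ is a multiple of the identity. To compute it, we may let $P$ project onto the first $h$ coordinates and take $V=Z(Z^\top Z)^{-1/2}$, with $Z$ a $d\times r$ standard Gaussian matrix. The matrices $W_1=Z^\top PZ$ and $W_2=Z^\top(I-P)Z$ are independent, and

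$$\operatorname{tr}(V^\top PV)^{-1}=r+\operatorname{tr}(W_1^{-1}W_2).$$

By (A6), the multiple is $1+\frac{d-h}{h-r-1}\le\frac{d-m-1}{h-m-1}$. $\square$

**Proof of Lemma 5.** The conditional mean of $\bar v_t$ is

$$v_t=-\frac1m\sum_i\mathbf 1\{M_i(x_t)>0\}\,a_i,$$

which is a subgradient of $f$ at $x_t$ of norm at most one. Define $z_1=0$, $z_{t+1}=z_t-\eta v_t$ and $e_t=x_t-z_t$. The sequence $e_t$ is a martingale.

For $\|a\|,\|a'\|\le1$ and a uniform unit vector $u$,

$$d^2\,\mathbb E\langle a,u\rangle^2\langle a',u\rangle^2\le3. \tag{A7}$$

Hence $\mathbb E\langle a_i,e_t\rangle^2\le3\eta^2T/B$ for every $i$, and

$$\mathbb E|\langle v_t,e_t\rangle|\le\frac1m\sum_i\mathbb E|\langle a_i,e_t\rangle|\le\eta\sqrt{3T/B}.$$

Convexity gives $f(x_t)\le\langle v_t,z_t-x^*\rangle+\langle v_t,e_t\rangle$. Telescoping $\|z_t-x^*\|^2$, we obtain

$$\mathbb Ef(\hat x)\le\frac{R^2}{2\eta T}+\frac\eta2+\eta\sqrt{\frac{3T}B}\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4.$$

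For the distortion, note that $\langle v_t,x_t-x^*\rangle\ge0$ and $\mathbb E\|\bar v_t\|^2\le1+d/B$. Thus

$$\mathbb E\|x_t-x^*\|^2\le R^2+\eta^2T(1+d/B)\le R^2\Bigl(\frac32+\frac{s_0d}{BT}\Bigr).$$

The triangle inequality in $L^2$ completes the proof. $\square$

## Appendix E

Let $G$ be the $n\times d$ matrix with rows $g_j$, where $n\le d$. With probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt n+t$ of $\sqrt d$ [24]. For $d\ge16n$, let $\mathcal G$ be the event that they lie in $[\sqrt d/2,2\sqrt d]$. Then $\mathbb P(\mathcal G^c)\le2e^{-d/32}$.

On $\mathcal G$, the singular values of $A=G/(2\sqrt d)$ lie in $[\frac14,1]$. The least-norm solution of $Ax=b\mathbf 1$ then has norm at most $4b\sqrt n$. Hence $\mathcal I(n,b)$ satisfies Assumptions 1 and 2 with $R=4b\sqrt n$.

**Proof of Theorem 1.** The first claim is the case $n=m$ of the observation above. If $M_i(\hat x)\le0$, then $\hat x\ne0$ and $\langle g_i,\hat x/\|\hat x\|\rangle\ge2b\sqrt d/D$. Lemma 2 now gives (4).

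For the last claim, let all clients query the first $N$ coordinate vectors, and let $P$ project onto their span. Output a multiple of $y=P\sum_ig_i$ large enough to fool every client with $\langle g_i,y\rangle>0$. For $m=1$ this succeeds almost surely. For $m\ge2$, conditioning on $g_1$ gives

$$\mathbb ES(\hat x)=\mathbb E\,\Phi\bigl(\|Pg_1\|/\sqrt{m-1}\bigr)\ge\tfrac12+c\sqrt{N/m},$$

because $\|Pg_1\|\ge\sqrt N/2$ with probability at least an absolute constant. $\square$

**Proof of Theorem 2.** *Upper bound.* If $m\le R^2/\epsilon^2$, run Algorithm 1 with $h=\min\{d,\,m+2+\lceil dR^2/D^2\rceil\}$. If $h=d$, it returns a zero of norm at most $R$. Otherwise Lemma 4 gives (5).

If $m>R^2/\epsilon^2$, run Algorithm 2 with $T=\lceil2s\rceil$ and the least $B$ such that $BT\ge\max\{48s^2,4sdR^2/D^2\}$. By Lemma 5, the loss is at most $\epsilon$ in expectation, and the root-mean-square distortion is at most

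$$R+\sqrt{3R^2/2+D^2/4}\le D.$$

In both cases the number of queries satisfies (6).

*Lower bound.* Take $n=\max\{1,\lfloor s/2^{16}\rfloor\}$ and $b=R/(4\sqrt n)$. Then $b\ge64\epsilon$, $d\ge16n$ and $\mathbb P(\mathcal G^c)\le1/16$. Consider a procedure with $Q$ queries in the Gaussian model that achieves (5) on $\mathcal I(n,b)$ for every matrix in $\mathcal G$. We show that

$$Q\ge c\,(n^2+ndR^2/D^2). \tag{A8}$$

Each index is held by at least $m/(2n)$ clients, so

$$f(\hat x)\ge\frac1{2n}\sum_j\max\Bigl\{b-\frac{\langle g_j,\hat x\rangle}{2\sqrt d},0\Bigr\}. \tag{A9}$$

Let $U$ be the fraction of indices with $\langle g_j,\hat x\rangle>0$. By (A9), $\mathbb E[U\mid\mathcal G]\ge1-2\epsilon/b\ge31/32$, and so $\mathbb EU>3/4$. This forces $Q\ge1$. If $n\ge1/c_{1/4}$, Lemma 3 also forces $Q>c_{1/4}n^2$. In all cases $Q\ge cn^2$.

Now let $D<\infty$. By Markov's inequality, the event

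$$\mathcal G\cap\{f(\hat x)\le b/4\}\cap\{\|\hat x\|\le2D\}$$

has probability at least $\frac{15}{16}\cdot\frac{11}{16}>\frac12$. On this event, (A9) gives $\sum_j\langle g_j,\hat x\rangle\ge nb\sqrt d$. Let $e=\hat x/\|\hat x\|$, with $e=0$ if $\hat x=0$. On the same event,

$$\Bigl\langle\sum_jg_j,e\Bigr\rangle\ge\frac{R\sqrt{nd}}{8D}.$$

By Lemma 1, the second moment of the left side is at most $Q+n$. Hence $Q+n\ge ndR^2/(128D^2)$. Together with $Q\ge cn^2$, this proves (A8). The theorem follows because $n\ge s/2^{17}$. $\square$

**Proof of Theorem 3.** The upper bound is Lemma 4 with $h=N-1$.

For the lower bound, take $a_i=g_i$ and $b_i=1$. By (A6),

$$\mathbb E\|x^*\|^2\le\mathbb E\,\mathbf 1^\top(GG^\top)^{-1}\mathbf 1=\frac m{d-m-1}.$$

If a protocol with $Q=mN$ queries achieves the ratio $\kappa$, then Lemma 1 and the Cauchy–Schwarz inequality give

$$m\le\mathbb E\Bigl\langle\sum_ig_i,\hat x\Bigr\rangle=\mathbb E\Bigl\langle\sum_i\hat g_{i,Q},\hat x\Bigr\rangle\le\sqrt{mN}\,\sqrt{\frac{\kappa m}{d-m-1}}.$$

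Thus $\kappa\ge(d-m-1)/N$. $\square$

## Appendix F

**Proof of Corollary 1.** In round $t$, every local update of ZO-AdaFL is a multiple of one of the common directions $u_{t,0},\dots,u_{t,K-1}$. Every point evaluated in that round therefore lies in the span of these directions and the global model $x_t$.

On the instance used for (A8), we can simulate the round by querying each $g_j$ at these $K+1$ vectors. The whole run takes $n(K+1)T$ queries, so (A8) gives the first claim. The second follows from Lemma 5, as in the proof of Theorem 2. $\square$

**Proof of Corollary 2.** Take $\mathcal I(n,1)$ with $n=\lceil\sqrt Q/c_{1/4}\rceil$. For large enough $C$ we have $m\ge n$ and $d\ge16n\ge128$. On $\mathcal G$, the minimum of $F$ is zero.

The gradient has the form $\nabla F_\mu(x)=-\sum_j\omega_j\lambda_jg_j/(2\sqrt d)$. Here $\omega_j\ge1/(2n)$ is the fraction of clients holding index $j$, and $\lambda_j$ is the ball average of $\psi'$ at their margin.

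If $\langle g_j,x\rangle\le0$, this margin is at least one on at least half of the ball, so $\lambda_j\ge\frac12$. With $U$ as above, on $\mathcal G$ we get

$$\|\nabla F_\mu(\hat x)\|^2\ge\frac1{16}\sum_j\omega_j^2\lambda_j^2\ge\frac{1-U}{256\,n}.$$

Lemma 3 gives $\mathbb E[U\mid\mathcal G]\le\frac34+\frac1{16}$. Some instance in $\mathcal G$ therefore satisfies the lower bound.

For the upper bound, perform $T=\lfloor Q/2\rfloor$ steps

$$x_{t+1}=x_t+\eta d\,\psi'(M_i(x_t))\langle a_i,u\rangle u$$

from $x_1=0$, with fresh uniform $i$ and $u$ in each step. Each step takes two queries. For all $x$ and $y$,

$$F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+\frac1{2m}\sum_i\langle a_i,y\rangle^2.$$

By (A7), $\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\eta\,\mathbb E\|\nabla F(x_t)\|^2+\frac32\eta^2$. Since $F(0)=\frac12$ and $F\ge0$, the choice $\eta=(3T)^{-1/2}$ gives $\mathbb E\|\nabla F(\hat x)\|^2\le\sqrt{3/T}$ for a uniformly chosen iterate $\hat x\in\{x_1,\dots,x_T\}$. $\square$
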